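\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\Cost}{\mathrm{Cost}}

\title{A Triangle Inequality Shows That Optimization\\ Costs One Expensive Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Paing and Jacot. That theorem
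bounds the cost of multilevel stochastic gradient descent when a gradient of accuracy
$\delta$ costs $\delta^{-\gamma}$. For $\gamma>2$, loss $\varepsilon$ is reached at
expected cost $O(\varepsilon^{-\gamma})$ on convex problems and
$\widetilde O(\varepsilon^{-\gamma/2})$ on strongly convex ones. The original proof
controls the bias by first locating the iterates, with a different argument in each
case. We show that they need not be located at all. An unbiased step does not increase
a certain energy, and by the triangle inequality the bias adds a known amount to its
square root. This gives both cases at once, for every $\gamma>0$, with the original
algorithm, hyperparameters and averages. The same inequality removes the logarithm of
the strongly convex bound by a schedule in discrete time, and covers nonsmooth
Lipschitz losses when $\gamma>2$.
\end{abstract}

\section{Introduction}

When a gradient comes out of a simulation or a learned model, each further digit of it
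has to be paid for. \citet{pj} proved that if this price grows fast enough, a whole run
of gradient descent can be had for a constant multiple of the price of one accurate
gradient. Their method is a stochastic gradient descent with a small bias, and most of
their convergence proof is spent on that bias. It enters their recursion multiplied by
the distance to the minimizer, so this distance has to be bounded first: by an induction
in the convex case, and by a noise-floor lemma and a splitting of the trajectory in the
strongly convex one. Our proof never forms that product. It takes the standard
inequality for an unbiased step, as in \citet{stich}, and adds the bias afterwards, as a
displacement measured in norm. One lemma then serves both cases, and one formula gives
all six cost bounds. No outside result is used beyond elementary inequalities.
Appendix~\ref{app:related} traces each ingredient to earlier work.

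\section{Setup}

The loss $\Ls:\R^d\to\R$ is $\beta$-smooth and $\mu$-strongly convex, where
$0\le\mu\le\beta$ and $\mu=0$ means convex. It has a minimizer $y^\ast$. We put
$f=\nabla\Ls$, $\Delta(y)=\Ls(y)-\Ls(y^\ast)$, $d_0=\norm{y_0-y^\ast}>0$ and, if
$\mu>0$, $\kappa=\beta/\mu$. For every $y$,
\begin{equation}\label{eq:basic}
\ip{f(y)}{y-y^\ast}\ \ge\ \Delta(y)+\tfrac\mu2\norm{y-y^\ast}^2,
\qquad
\norm{f(y)}^2\ \le\ 2\beta\,\Delta(y).
\end{equation}
The first inequality is strong convexity. The second follows from
$\Ls(y^\ast)\le\Ls(y-f(y)/\beta)\le\Ls(y)-\norm{f(y)}^2/(2\beta)$. The symbols
$\lesssim$ and $\Theta$ hide factors that depend on $\gamma$ alone.

\subsection{The hierarchy of approximate gradients}

\begin{assumption}[Dyadic hierarchy]\label{ass:dyadic}
For some $c,\gamma>0$ and each integer $k$, we are given a deterministic algorithm $A_k$
with
\[
\norm{A_k-f}_\infty\le2^{-k},\qquad \Cost(A_k)\le c^\gamma2^{\gamma k}.
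\]
\end{assumption}

This is the model of \citet{pj}, and as there only evaluations of the $A_k$ are charged.
They take the coarsest member of the hierarchy to be the zero function. Repeating it at
all coarser levels, at no cost, gives a family indexed by all integers as above. Our
proof does not need any level to vanish.

\subsection{One randomized oracle for all three regimes}

Given $\sigma\ge3\delta>0$, define two levels $m\le K$ and a geometric sum,
\[
m=\Big\lceil\log_2\frac3\sigma\Big\rceil,\qquad
K=\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad
S=\sum_{k=m}^K2^{(\frac\gamma2-1)k}.
\]
A call to the oracle draws fresh independent $B_k\sim\mathrm{Bernoulli}(p_k)$ and returns
\begin{equation}\label{eq:mlmc}
\tilde f_{\delta,\sigma}=A_m+\sum_{k=m+1}^K\frac{B_k}{p_k}(A_k-A_{k-1}),
\qquad
p_k=\min\{\pi_k,1\},\quad \pi_k=4^mS\,2^{-(1+\frac\gamma2)k}.
\end{equation}
This is the estimator of \citet[Proposition~3]{pj} with their free constant set to
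$C=4^mS$. Indeed $\pi_m=2^{(1-\gamma/2)m}S\ge1$, so the increments up to level $m$ are
always drawn, and they add up to $A_m$.

\begin{proposition}[Price of the oracle]\label{prop:oracle}
At every point, $\tilde f_{\delta,\sigma}$ has bias at most $\delta$ and variance at most
$\sigma^2$. With $N=\sigma^2/\delta^2\ge9$,
\[
N\cdot\E\big[\Cost(\tilde f_{\delta,\sigma})\big]\ \lesssim\
\Big(\frac c\delta\Big)^{\gamma}h_\gamma(N),
\qquad
h_\gamma(N)=
\begin{cases}
1, & \gamma>2,\\
\log^2N, & \gamma=2,\\
N^{1-\frac\gamma2}, & \gamma<2.
\end{cases}
\]
\end{proposition}

\textit{Sketch of proof.} The mean is $A_K$. The variance is at most $9S/C$ and the
expected cost at most $2c^\gamma CS$. The regime matters only when $S$ is evaluated. See
Appendix~\ref{app:oracle}. \qed

\medskip
Thus for $\gamma>2$, a batch of $N$ calls has the price of one gradient of accuracy
$\delta$. It remains to see that about $N$ steps are enough.

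\section{Gradient descent with the multilevel oracle}

The method is
\begin{equation}\label{eq:iter}
y_{t+1}=y_t-\eta\,\tilde f_{\delta,\sigma}(y_t),\qquad t=0,\dots,T-1.
\end{equation}
Its output is the average
\begin{equation}\label{eq:avg}
\hat y_T=\frac1W\sum_{t<T}w_ty_t,\qquad
w_t=q^{-(t+1)},\quad q=1-\eta\mu,\quad W=\sum_{t<T}w_t,
\end{equation}
which for $\mu=0$ is the uniform average $\bar y_T$. A run is charged for $T$ calls,
unless $T=1$, when the output is $y_0$ and nothing is computed.

\subsection{A whole run for the price of one gradient}

\begin{theorem}[Cost of optimization; \citealp{pj}, Theorem~4]\label{thm:main}
Suppose Assumption~\ref{ass:dyadic} holds. Let $\varepsilon>0$ and
$0<\eta\le\frac1{4\beta}$, with $\eta=\frac1{4\beta}$ if $\gamma\le2$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=4pt]
\item \textbf{Convex.} Take $T=\lceil\frac{4d_0^2}{\eta\varepsilon}\rceil$,
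$\delta=\frac{\varepsilon}{16d_0}$ and $\sigma^2=\frac\varepsilon{4\eta}$. Then
$\E\Delta(\bar y_T)\le\varepsilon$ and
\[
\E[\Cost]\ \lesssim\
\begin{cases}
(c\,d_0/\varepsilon)^\gamma, & \gamma>2,\\[2pt]
c^2d_0^2\,\varepsilon^{-2}\log^2\frac{256\beta d_0^2}\varepsilon, & \gamma=2,\\[2pt]
c^\gamma d_0^2\,\beta^{1-\frac\gamma2}\,\varepsilon^{-(1+\frac\gamma2)}, & \gamma<2.
\end{cases}
\]
\item \textbf{Strongly convex.} Let $\mu>0$ and $\varepsilon\le\mu d_0^2$. Take
$T=\lceil\frac4{\eta\mu}\log\frac{256\mu d_0^2}\varepsilon\rceil$,
$\delta=\frac{\sqrt{\mu\varepsilon}}8$ and $\sigma^2=\frac\varepsilon{8\eta}$. Then
$\E\Delta(\hat y_T)\le\varepsilon$ and
\[
\E[\Cost]\ \lesssim\ \Big(1+\log\frac{\mu d_0^2}\varepsilon\Big)\cdot
\begin{cases}
(c/\sqrt{\mu\varepsilon})^\gamma, & \gamma>2,\\[2pt]
c^2(\mu\varepsilon)^{-1}\log^2(32\kappa), & \gamma=2,\\[2pt]
c^\gamma(\mu\varepsilon)^{-\frac\gamma2}\,\kappa^{1-\frac\gamma2}, & \gamma<2.
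\end{cases}
\]
\item \textbf{Deterministic baseline.} In (a), let $\eta=\frac1{4\beta}$ and
$\varepsilon<16\beta d_0^2$, and replace the oracle by $A_K$, charged
$c^\gamma2^{\gamma K}$ per call. Then $\Delta(\bar y_T)\le\varepsilon$, and the run costs
$\Theta\big(\beta d_0^2\varepsilon^{-1}(cd_0/\varepsilon)^\gamma\big)$.
\end{enumerate}
\end{theorem}

All three guarantees on the loss are instances of one inequality.

\begin{lemma}[Noise adds in squares, bias adds in norm]\label{lem:energy}
Let $0<\eta\le\frac1{2\beta}$ and $y_{t+1}=y_t-\eta g_t$. Suppose that, given the past,
$g_t$ estimates $f(y_t)$ with bias at most $\delta_t$ and variance at most $\sigma_t^2$,
where $\delta_t$ and $\sigma_t$ are deterministic. Then
\begin{equation}\label{eq:general}
\sqrt{\eta W\,\E\Delta(\hat y_T)}\ \le\
\Big(d_0^2+\eta^2\sum_{t<T}w_t\sigma_t^2\Big)^{1/2}+\eta\sum_{t<T}\sqrt{w_t}\,\delta_t .
\end{equation}
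In particular, for constant $\delta$ and $\sigma$, and with $4/0=\infty$,
\begin{equation}\label{eq:constant}
\sqrt{\E\Delta(\hat y_T)}\ \le\
\underbrace{\sqrt{\frac{d_0^2}{\eta W}+\eta\sigma^2}}_{\text{unbiased descent}}
\ +\ \underbrace{\delta\sqrt{\min\Big\{\eta T,\frac4\mu\Big\}}}_{\text{bias}} .
\end{equation}
\end{lemma}

\textit{Sketch of proof.} Add up, with their weights, the squared distance to $y^\ast$,
the losses already incurred and the variance still to come. An unbiased step does not
increase this energy. All its terms are nonnegative, so its square root is the norm of a
vector, and the bias moves that vector by at most $\eta\sqrt{w_t}\,\delta_t$. Summing
these displacements gives the lemma (Appendix~\ref{app:energy}).

For the theorem, the stated parameters make the right side of \eqref{eq:constant} less
than $\sqrt\varepsilon$. They also make $T$ of order $N$ in (a), and of order $N$ times a
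logarithm in (b), so Proposition~\ref{prop:oracle} gives the cost
(Appendix~\ref{app:main}). \qed

\medskip
Table~\ref{tab:compare} lists what this replaces.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.21\textwidth}p{0.42\textwidth}p{0.26\textwidth}}
\hline
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\hline
Bias, convex & An induction confining the iterates to a ball in mean square
 & The triangle inequality \eqref{eq:triangle}\\
Bias, strongly convex & A second recursion giving a noise floor, a check that the floor
is admissible, and a split into early and late iterates & The same inequality\\
Price of a call & A direct computation for $\gamma>2$, a Lagrange multiplier and an
optimized cut for $\gamma\le2$ & One computation\\
Total cost & One substitution per case and regime & Formula \eqref{eq:total}\\
\hline
\end{tabular}
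\caption{The proof in Appendices~B.1 and~B.2 of \citet{pj} and the present one. Both
start from the usual expansion of one gradient step.}
\label{tab:compare}
\end{table}

\begin{remark}[Comparison with the original statement]
The original also asks for $\eta\le d_0^2/\varepsilon$ when $\gamma>2$, which we do not
need. At $\gamma=2$ it prints the squared logarithms as $\log^2(\beta d_0^2/\varepsilon)$
and $\log^2\kappa$. These agree with ours up to an absolute factor once their arguments
are at least $2$. They cannot be read literally near argument $1$, where they vanish
although the run still calls the oracle. The original proof yields
$\log^2(\sigma/\delta)$ in both places, and this is what we have written out.
\end{remark}

\subsection{A word on schedules and smoothness}

The next two statements are by-products of Lemma~\ref{lem:energy} and play no part in the
proof of Theorem~\ref{thm:main}. \citet[Proposition~6]{pj} remove the leading logarithm
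of part (b) by using coarser gradients early in the run, and prove this in the
continuous-time limit. Since \eqref{eq:general} allows the accuracies to vary, their idea
applies to the iteration itself.

\begin{proposition}[A schedule in discrete time]\label{prop:schedule}
In Theorem~\ref{thm:main}(b), let step $t$ call
$\tilde f_{\lambda_t\delta,\,\lambda_t\sigma}$ with $\lambda_t=\frac12q^{-(T-1-t)/4}$.
Then $\E\Delta(\hat y_T)\le\varepsilon$, and the three cost bounds hold without the
factor $1+\log(\mu d_0^2/\varepsilon)$.
\end{proposition}

The proof, in Appendix~\ref{app:schedule}, sums three geometric series.

\begin{remark}[Lipschitz losses]
\citet{pj} suggest that smoothness may be superfluous for $\gamma>2$. This is so for a
convex Lipschitz loss. Let $f$ be a selection of subgradients with $\norm f\le G$ that
satisfies Assumption~\ref{ass:dyadic}. Using this bound in place of the second inequality
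of \eqref{eq:basic} gives the one-step inequality \eqref{eq:step} below, and hence
Lemma~\ref{lem:energy}, for $\mu=0$ and any $\eta>0$, with $\sigma^2+G^2$ in place of
$\sigma^2$. Take $\eta\le\min\{d_0^2/\varepsilon,\ \varepsilon/(16G^2)\}$ and the
parameters of part (a). Then $N\ge64$, and the computation of Appendix~\ref{app:main}
bounds the right side of \eqref{eq:constant} by
$\sqrt{9\varepsilon/16}+\sqrt{\varepsilon/32}<\sqrt\varepsilon$. The expected cost is
still $\lesssim(cd_0/\varepsilon)^\gamma$, whatever $G$ is.
\end{remark}

\section{Conclusion}

We proved the cost theorem of Paing and Jacot from two facts. A batch of
$\sigma^2/\delta^2$ multilevel calls costs one accurate gradient, times the factor
$h_\gamma$. And a bias $\delta$ adds at most $\delta\sqrt{\min\{\eta T,4/\mu\}}$ to the
square root of the usual bound on the loss. The two terms of this minimum give the two
bias budgets $\varepsilon/d_0$ and $\sqrt{\mu\varepsilon}$, and so, for $\gamma>2$, the
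two exponents $\gamma$ and $\gamma/2$.

\appendix

\section{Related work}\label{app:related}

\paragraph{The theorem and its oracle.}
The theorem, the algorithm and the hyperparameters are due to \citet{pj}, whose proof is
the only earlier one we know of. The estimator belongs to the multilevel Monte Carlo
family \citep{giles}, randomized as in \citet{mcleish} and \citet{rhee}, and appears with
Bernoulli weights in \citet{jacot}. For $\gamma\le2$, Paing and Jacot find by optimization
that the deterministic part of the telescope should stop at accuracy about $\sigma$. We
fix that cut in advance and use it for every $\gamma$. They also discuss the optimality of
the probabilities, which the theorem does not require and we do not address.

\paragraph{Energies for stochastic gradient descent.}
Inequality \eqref{eq:step} and the weights \eqref{eq:avg} are standard, and appear in this
form in \citet{stich}. Energies that combine the distance, the accumulated loss and a
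variance term are studied for unbiased gradients by \citet{cortild}. Keeping a potential
nonnegative by including the errors still to come is a familiar device for almost
supermartingales \citep{rs}.

\paragraph{Errors measured in norm.}
That perturbations add to the square root of an energy is classical for evolution
equations \citep{brezis}. The closest discrete results we know are those of
\citet{schmidt}. Their Proposition~1 bounds the averaged loss through the square of the
initial distance plus a sum of error norms, and their Proposition~3 bounds the distance
by a weighted sum of the same kind. There the whole error is charged in norm. This would
be too costly here, where the noise level $\sigma$ is far above the bias $\delta$.
Lemma~\ref{lem:energy} charges only the bias in this way. Our contribution is to apply the
triangle inequality to the entire stochastic energy, accumulated loss included, which
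makes the distance estimates of the original proof unnecessary.

\paragraph{Paying for accuracy along a run.}
\citet{hu} analyze multilevel gradient methods for hierarchies of stochastic oracles.
\citet{dereich} increase the accuracy along a Robbins--Monro scheme and, under a
contraction hypothesis, find a zero at the rate at which multilevel Monte Carlo computes
one expectation. \citet{gupta} switch between priced oracles from one restart to the next.
The principle behind Proposition~\ref{prop:schedule} is therefore known. We only verify it
for the constant-step iteration \eqref{eq:iter}.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

\paragraph{Bias and variance.} The mean of \eqref{eq:mlmc} is $A_K$, which is within
$2^{-K}\le\delta$ of $f$. We have $\norm{A_k-A_{k-1}}\le3\cdot2^{-k}$, and
$1/p_k-1\le1/\pi_k$ whether or not $p_k=1$. By independence, the variance is
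\[
\sum_{k=m+1}^K\Big(\frac1{p_k}-1\Big)\norm{A_k-A_{k-1}}^2
\ \le\ \sum_{k=m}^K\frac{9\cdot4^{-k}}{\pi_k}\ =\ 9\cdot4^{-m}\ \le\ \sigma^2 .
\]

\paragraph{Compute.} The term of level $k$ costs at most $2c^\gamma2^{\gamma k}$. It is
evaluated with probability at most $\pi_k$, also for $k=m$ because $\pi_m\ge1$. Since
$2^m\le6/\sigma$,
\[
N\cdot\E\big[\Cost(\tilde f_{\delta,\sigma})\big]
\ \le\ 2Nc^\gamma\sum_{k=m}^K\pi_k2^{\gamma k}
\ =\ 2Nc^\gamma4^mS^2\ \le\ 72\,c^\gamma S^2/\delta^2 .
\]
For $\gamma>2$ the geometric sum $S$ is of the order of its last term, so
$S\lesssim\delta^{1-\gamma/2}$. For $\gamma<2$ it is of the order of its first term, so
$S\lesssim\sigma^{1-\gamma/2}$. For $\gamma=2$ it equals
$K-m+1\le\log_2(4\sqrt N/3)\le\log_2N$. In each case
$S^2\lesssim\delta^{2-\gamma}h_\gamma(N)$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

\paragraph{The step without its bias.} Write $g_t=f(y_t)+\xi_t+b_t$, where
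$\norm{b_t}\le\delta_t$ and, given the past, $\xi_t$ is centered with variance at most
$\sigma_t^2$. Let $z_t=y_t-\eta(f(y_t)+\xi_t)$, so that $y_{t+1}=z_t-\eta b_t$. Expand the
square, then use \eqref{eq:basic} and $2\beta\eta\le1$:
\begin{align}
\E\norm{z_t-y^\ast}^2
&=\E\big[\norm{y_t-y^\ast}^2-2\eta\ip{f(y_t)}{y_t-y^\ast}
+\eta^2\norm{f(y_t)}^2+\eta^2\norm{\xi_t}^2\big]\notag\\
&\le q\,\E\norm{y_t-y^\ast}^2-\eta\,\E\Delta(y_t)+\eta^2\sigma_t^2 .\label{eq:step}
\end{align}
For $0\le t\le T$ define
\[
R_t=\eta\sum_{s<t}w_s\,\E\Delta(y_s)+\eta^2\sum_{t\le s<T}w_s\sigma_s^2\ \ge\ 0,
\qquad
\Phi_t=\big(q^{-t}\,\E\norm{y_t-y^\ast}^2+R_t\big)^{1/2}.
\]
Multiplied by $w_t=q^{-(t+1)}$, inequality \eqref{eq:step} reads
\begin{equation}\label{eq:monotone}
w_t\,\E\norm{z_t-y^\ast}^2+R_{t+1}\ \le\ \Phi_t^2 .
\end{equation}

\paragraph{Restoring the bias.} In $\R^{d+1}$ we have the identity of random vectors
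\[
\big(\sqrt{w_t}\,(y_{t+1}-y^\ast),\ \sqrt{R_{t+1}}\big)
=\big(\sqrt{w_t}\,(z_t-y^\ast),\ \sqrt{R_{t+1}}\big)-\big(\eta\sqrt{w_t}\,b_t,\ 0\big).
\]
Measure them in the norm $(\E\norm\cdot^2)^{1/2}$. The left side has norm $\Phi_{t+1}$, and
by \eqref{eq:monotone} the first vector on the right has norm at most $\Phi_t$. The
triangle inequality gives
\begin{equation}\label{eq:triangle}
\Phi_{t+1}\ \le\ \Phi_t+\eta\sqrt{w_t}\,\delta_t .
\end{equation}
Sum over $t<T$. Since $\Phi_0^2=d_0^2+R_0$ and, by Jensen's inequality,
$\Phi_T^2\ge R_T\ge\eta W\,\E\Delta(\hat y_T)$, we obtain \eqref{eq:general}.

\paragraph{Constant accuracies.} Divide \eqref{eq:general} by $\sqrt{\eta W}$. By
Cauchy--Schwarz, $(\sum_{t<T}\sqrt{w_t})^2\le TW$. If $\mu>0$, then
$\sqrt q\le1-\eta\mu/2$ also gives
\[
\Big(\sum_{t<T}\sqrt{w_t}\Big)^2\ \le\ 2\sum_{t<T}w_t\sum_{s\le t}q^{(t-s)/2}
\ \le\ \frac{2W}{1-\sqrt q}\ \le\ \frac{4W}{\eta\mu}.
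\]
This proves \eqref{eq:constant}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Whenever $N=\sigma^2/\delta^2\ge9$, Proposition~\ref{prop:oracle} shows that
\eqref{eq:constant} applies to the run and that
\begin{equation}\label{eq:total}
\E[\Cost]\ \lesssim\ \frac TN\,\Big(\frac c\delta\Big)^\gamma h_\gamma(N).
\end{equation}

\paragraph{Convex case.} Take $\mu=0$, so that $W=T$. Here $N=64d_0^2/(\eta\varepsilon)$
and $T=\lceil N/16\rceil$. If $N\le16$, the output is $y_0$, at no cost, and
$\Delta(y_0)\le\beta d_0^2/2\le d_0^2/(8\eta)\le\varepsilon$. Otherwise
$N/16\le T\le N/8$, that is, $4d_0^2/\varepsilon\le\eta T\le8d_0^2/\varepsilon$, and
\eqref{eq:constant} gives
\[
\sqrt{\E\Delta(\bar y_T)}\ \le\
\sqrt{\frac\varepsilon4+\frac\varepsilon4}+\sqrt{\frac\varepsilon{32}}
\ =\ \sqrt{\frac{25\,\varepsilon}{32}} .
\]
By \eqref{eq:total}, $\E[\Cost]\lesssim(cd_0/\varepsilon)^\gamma h_\gamma(N)$. This is the
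bound of (a), since $N=256\beta d_0^2/\varepsilon$ when $\eta=\frac1{4\beta}$.

\paragraph{Strongly convex case.} Put $\ell=\log(256\mu d_0^2/\varepsilon)\ge\log256$. Here
$N=8/(\eta\mu)\ge32$ and $T=\lceil N\ell/2\rceil\le N\ell$. From
$q^{-T}\ge e^{\eta\mu T}\ge e^{4\ell}$ we get
\begin{equation}\label{eq:W}
\eta\mu W\ =\ q^{-T}-1\ \ge\ e^\ell/32\ =\ 8\mu d_0^2/\varepsilon ,
\end{equation}
and \eqref{eq:constant} gives
\[
\sqrt{\E\Delta(\hat y_T)}\ \le\
\sqrt{\frac\varepsilon8+\frac\varepsilon8}+\frac{2\delta}{\sqrt\mu}
\ =\ \frac34\sqrt\varepsilon .
\]
By \eqref{eq:total}, $\E[\Cost]\lesssim\ell\,(c/\sqrt{\mu\varepsilon})^\gamma h_\gamma(N)$.
This is the bound of (b), since $\ell\le6\big(1+\log(\mu d_0^2/\varepsilon)\big)$, and
$N=32\kappa$ when $\eta=\frac1{4\beta}$.

\paragraph{Deterministic baseline.} The algorithm $A_K$ has bias at most $\delta$ and no
variance, so the loss bound of the convex case applies to it. As $N>16$, the run makes
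$T=\Theta(\beta d_0^2/\varepsilon)$ calls. Each is charged
$c^\gamma2^{\gamma K}=\Theta\big((cd_0/\varepsilon)^\gamma\big)$. \qed

\subsection{Proof of Proposition~\ref{prop:schedule}}\label{app:schedule}

For $a>0$, Bernoulli's inequality gives $\sum_{j\ge0}q^{aj}\le1/(\min\{a,1\}\,\eta\mu)$.
With $j=T-1-t$ we have $w_t=q^{j-T}$ and $\lambda_t=\frac12q^{-j/4}$. Moreover
$q^{-T}\le2(q^{-T}-1)=2\eta\mu W$, because $q^{-T}\ge2$. Taking $a=\frac12$, $\frac14$ and
$\frac\gamma4$ in turn,
\[
\sum_{t<T}w_t\lambda_t^2\le\frac{q^{-T}}{2\eta\mu}\le W,
\qquad
\sum_{t<T}\sqrt{w_t}\,\lambda_t\le\frac{2q^{-T/2}}{\eta\mu}\le\sqrt{\frac{8W}{\eta\mu}},
\qquad
\sum_{t<T}\lambda_t^{-\gamma}\lesssim\frac1{\eta\mu}=\frac N8 .
\]
The first two bounds, with \eqref{eq:general} and \eqref{eq:W}, give
\[
\sqrt{\E\Delta(\hat y_T)}\ \le\ \frac{\sqrt\varepsilon}2+\delta\sqrt{\frac8\mu}
\ =\ \Big(\frac12+\frac1{\sqrt8}\Big)\sqrt\varepsilon\ <\ \sqrt\varepsilon .
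\]
The ratio $N$ is the same at every step, so by Proposition~\ref{prop:oracle} step $t$ has
expected cost $\lesssim\lambda_t^{-\gamma}N^{-1}(c/\delta)^\gamma h_\gamma(N)$. By the third
bound, the total is $\lesssim(c/\sqrt{\mu\varepsilon})^\gamma h_\gamma(N)$. \qed

\end{document}
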